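# Online Knapsack with Frequency Predictions via Profit Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

Im, Kumar, Montazer Qaem, and Purohit studied online knapsack when the total size of the items of each value is known to lie in a given range. They showed that, for every such prediction, one can find an algorithm whose competitive ratio is optimal up to a term that vanishes with the item sizes. We give a short, self-contained proof of this theorem with a smaller error term. Earlier solutions limit the *capacity* spent on low-valued items, whereas we limit the *profit* earned from them. Each limit can then be read off a single hard instance, and the algorithm can be analyzed directly on indivisible items.

## 1 Introduction

An online knapsack algorithm must decide how much room to save for valuable items that may never come. Without any forecast, the best competitive ratio for small items is $1/(1+\ln(v_{\max}/v_{\min}))$, where $[v_{\min},v_{\max}]$ is the range of the profit per unit size [9]. Im, Kumar, Montazer Qaem, and Purohit [5] showed how to make the best use of a weak forecast, consisting of one interval for each value. This paper gives a simpler proof of their main theorem.

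**Knapsack Problem and the Prediction Model.** A finite sequence of items, of unknown length, is offered to a knapsack of capacity 1. Item $i$ has a *size* $s_i\in(0,1]$ and a *value* from a known finite set $V$ of positive numbers, with minimum $v_{\min}$ and maximum $v_{\max}$. Its *profit* is its size times its value. Each item must be accepted whole or rejected on arrival, and decisions are final.

In KNAPSACK-FP the algorithm is also given a *frequency prediction* $P=\{\ell_v;u_v\}_{v\in V}$ with $0\le \ell_v\le u_v$. An instance *respects* $P$ if, for each $v$, its items of value $v$ have total size in $[\ell_v,u_v]$. For $\alpha\le 1$, an algorithm is *$\alpha$-competitive* if its (expected) profit ALG is at least $\alpha$ times the offline optimum OPT on every instance respecting $P$.

### 1.1 Our Results and Techniques

We prove the following theorem.

**Theorem 1** (Im et al. [5]). *Let $P$ be any frequency prediction, and let $\alpha^*$ be the best possible competitive ratio for* KNAPSACK-FP *with prediction $P$. From $P$ one can construct an online algorithm with competitive ratio*
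$$\alpha^*-\frac{v_{\max}}{v_{\min}}\cdot(|V|+1)\cdot\max_i s_i .$$

Our algorithm, QUOTA, is deterministic, runs in polynomial time, and does not need to know $\max_i s_i$. The benchmark $\alpha^*$ may be taken over randomized algorithms, even ones that are promised a positive upper bound on the item sizes. The proof also improves the factor $|V|+1$ to $\min\{|V|,\,1+\ln(v_{\max}/v_{\min})\}$.

The SENTINEL algorithm of [5] caps, for each $v$, the total size of the accepted items of value at most $v$. Competitiveness, however, is a condition on profit, and much of their proof translates between the two quantities. QUOTA caps the total profit of these items. The cap is simply the profit that *every* $\alpha$-competitive algorithm must earn from them on one hard instance. This removes four parts of the proof in [5].

- **Constructing the budgets.** There is no cutoff value to locate, and the offline optimum is not differentiated and then integrated back (their Steps 1–3 and Claim 5).
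- **Converting size into profit.** A quota that has been met is already a profit guarantee, in any arrival order. The integration by parts in their Claim 3 is not needed.
- **Comparing with an arbitrary algorithm.** Their Lemma 7 is a case analysis of where two acceptance curves separate and meet again. Here we add up $|V|$ inequalities.
- **Reducing to a continuous model.** We do not smooth the prediction, or simulate and round a fractional algorithm (their Lemma 2). This also lets us cover instances of small total size, which that reduction misses (Section 3.2).

In their place we use a one-line identity, Lemma 2 below.

### 1.2 Other Related Work

The fractional problem was solved earlier in the language of airline booking. Ball and Queyranne [2] treated the case without predictions, and Lan, Gao, Ball, and Karaesmen [7] the case of lower and upper demand bounds. Like SENTINEL, the policy of [7] uses nested limits on capacity. Its analysis reduces the worst case of such a policy to one extreme sequence per value, writes a linear program for the limits, and solves it in closed form. Lan [6] treats a more general regret criterion, again by a reduction to extreme scenarios and a linear program. We need neither a characterization of the worst arrival order nor a program for the limits: once $\alpha$ is fixed, our quotas do not depend on one another.

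Several of our ingredients are borrowed. The hard instances come from [7, 5]. From [5] we also keep the nested form of the acceptance test, the idea of looking at the highest tight constraint, and the bound (5) below, which is their Claim 4 and which we reprove. Lemma 2 is summation by parts, a standard tool in impossibility proofs for booking problems; see, e.g., [1, Eq. (12)]. Balseiro, Kroer, and Kumar [3] round fractional acceptances upward, as we in effect do, but they reserve capacity for this in advance.

Earning only what the target ratio demands is the principle behind threat-based trading [4] and CR-Pursuit [8]. Those algorithms follow one target that moves with the input, and their analysis must find the input that consumes the most capacity. We use a fixed target for each value, and Lemma 2 then bounds the capacity for all inputs at once.

## 2 Preliminaries

Write $V=\{v_1<\dots<v_k\}$, and let $\ell_j,u_j$ be the bounds for value $v_j$. Given an instance, let $\sigma=\max_i s_i$, and let $d_j$ be the total size of its items of value $v_j$. We call $d=(d_1,\dots,d_k)$ its *profile*. The fractional optimum is
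$$F(d)=\max\Big\{\sum_j v_jx_j \;:\; 0\le x_j\le d_j \text{ for all } j,\ \ \sum_j x_j\le 1\Big\}.$$
It is non-decreasing in $d$, and
$$(1-\sigma)F(d)\le \mathrm{OPT}\le F(d). \tag{1}$$
For the first inequality, pack items in non-increasing order of value until one does not fit. If all fit, then $\mathrm{OPT}=F(d)$. Otherwise the packed items have size more than $1-\sigma$, and they are the highest-valued part of an optimal fractional solution of size 1.

For a set $S$ of items, let $R_j(S)$ be the total profit of its items of value at most $v_j$. Define the positive weights
$$c_j=\frac1{v_j}-\frac1{v_{j+1}}\quad(j<k),\qquad c_k=\frac1{v_k}.$$

**Lemma 2.** *Every set $S$ of items satisfies $\mathrm{size}(S)=\sum_{j=1}^k c_jR_j(S)$.*

*Proof.* An item of size $s$ and value $v_h$ contributes $sv_h\sum_{j\ge h}c_j=s$ to the sum. $\square$

Our error term involves $H=1+\sum_{j<k}c_jv_j$, the reciprocal of the ratio found in [2]. For $j<k$ we have $c_jv_j=1-v_j/v_{j+1}\le\min\{1,\ln(v_{j+1}/v_j)\}$, so
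$$H\le\min\{k,\ 1+\ln(v_k/v_1)\}. \tag{2}$$

## 3 The QUOTA algorithm

**Step 1.** For $j=1,\dots,k$ and $\alpha\in[0,1]$, let
$$F_j=F(u_1,\dots,u_j,\ell_{j+1},\dots,\ell_k),\qquad L_j=\sum_{h>j}v_h\ell_h,$$
$$q_j(\alpha)=\max\{0,\ \alpha F_j-L_j\}.$$
In the profile defining $F_j$, the items of value above $v_j$ are worth $L_j$ in total. An algorithm that wants profit $\alpha F_j$ must therefore earn at least $q_j(\alpha)$ from the others.

**Step 2.** Let $\bar\alpha$ be the largest $\alpha\in[0,1]$ such that
$$\sum_{j=1}^k c_j\,q_j(\alpha)\le 1. \tag{3}$$
The left side vanishes at $\alpha=0$ and is continuous, non-decreasing, and piecewise linear with at most $k$ breakpoints. Hence $\bar\alpha$ exists and can be computed exactly by scanning the linear pieces. The *quotas* are $q_j=q_j(\bar\alpha)$.

**Step 3.** Let $A$ be the set of items accepted so far. Quota $j$ is *open* if $R_j(A)<q_j$, and *met* otherwise. The online rule is:

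> Accept an arriving item of value $v_h$ if and only if quotas $h,\dots,k$ are all open and the item fits in the knapsack.

The quotas are tested before the item is added, so an accepted item may overshoot them.

### 3.1 Analysis

Fix an instance respecting $P$, with profile $d$, and let $A$ now denote the final accepted set. Call an item *blocked* if it passed the quota test but did not fit. We distinguish whether or not this ever happens.

**Claim 3.** *If no item is blocked, then $\mathrm{ALG}\ge\bar\alpha\cdot\mathrm{OPT}$.*

*Proof.* A quota that is open at the end was open throughout. If all quotas are open at the end, every item was accepted and we are done. Otherwise, let $j$ be the largest index of a met quota. Then every item of value above $v_j$ was accepted. These items have total profit $L_j+E$, where $E=\sum_{h>j}v_h(d_h-\ell_h)\ge0$. Thus
$$\mathrm{ALG}=R_j(A)+L_j+E\ \ge\ q_j+L_j+E\ \ge\ \bar\alpha F_j+E. \tag{4}$$
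Next take $x$ attaining $F(d)$, and lower $x_h$ to $\min\{x_h,\ell_h\}$ for each $h>j$. This loses profit at most $E$ and leaves a feasible solution for $F_j$. Hence
$$\mathrm{OPT}\le F(d)\le F_j+E. \tag{5}$$
Since $\bar\alpha\le1$, the claim follows from (4) and (5). $\square$

**Claim 4.** *If some item is blocked, then $\mathrm{ALG}\ge\big(\bar\alpha-\frac{v_k}{v_1}H\sigma\big)\cdot\mathrm{OPT}$.*

*Proof.* The quantity $R_j$ starts at $0\le q_j$ and grows only while quota $j$ is open, by at most $v_j\sigma$ per item. So $R_j(A)\le q_j+v_j\sigma$ for every $j$. Since an item did not fit, $\mathrm{size}(A)>1-\sigma$. By Lemma 2 and then (3),
$$
\begin{aligned}
c_kR_k(A)&=\mathrm{size}(A)-\sum_{j<k}c_jR_j(A)\\
&\ge 1-\sigma-\sum_{j<k}c_j(q_j+v_j\sigma)\ \ge\ c_kq_k-H\sigma .
\end{aligned}
$$
As $R_k(A)=\mathrm{ALG}$ and $q_k=\bar\alpha F_k$, this says $\mathrm{ALG}\ge\bar\alpha F_k-v_kH\sigma$. The items that arrived have total size more than 1, so $F_k\ge F(d)\ge v_1$. Therefore $\mathrm{ALG}\ge(\bar\alpha-\frac{v_k}{v_1}H\sigma)F_k$. The claim is trivial if this coefficient is negative, and otherwise follows from $F_k\ge\mathrm{OPT}$. $\square$

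Together, the two claims give the guarantee for QUOTA.

**Theorem 5.** *On every instance respecting $P$,* QUOTA *earns at least $\big(\bar\alpha-\frac{v_{\max}}{v_{\min}}\cdot H\cdot\max_i s_i\big)\cdot\mathrm{OPT}$.*

#### 3.1.1 Optimality of Competitive Ratio

It remains to show that $\alpha^*\le\bar\alpha$.

**Lemma 6.** *Let $\beta\in[0,1]$ and $\varepsilon\in(0,1]$. If a possibly randomized online algorithm is $\beta$-competitive on the instances that respect $P$ and have item sizes at most $\varepsilon$, then $\beta\le\bar\alpha$.*

*Proof.* We may assume that each $u_j$ is finite, since replacing $u_j=\infty$ by $\ell_j+1$ only removes instances and changes no $F_h$ or $L_h$. Fix $\delta\in(0,\varepsilon]$ and put $\alpha=(1-\delta)\beta$.

Build the following sequence from items of size at most $\delta$. First release total size $\ell_j$ of each value $v_j$. Then, in rounds $j=1,\dots,k$, release a further $u_j-\ell_j$ of value $v_j$. Let $S$ be the set that the algorithm accepts from the whole sequence.

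The prefix ending with round $j$ respects $P$ and has fractional optimum $F_j$. The input could end there, so by (1) the algorithm's expected profit at that moment is at least $\alpha F_j$. Its profit at that moment is also at most $R_j(S)+L_j$. Since $R_j(S)\ge0$, we get $\mathbb E[R_j(S)]\ge q_j(\alpha)$ for every $j$. By Lemma 2,
$$\sum_j c_j\,q_j(\alpha)\ \le\ \sum_j c_j\,\mathbb E[R_j(S)]\ =\ \mathbb E[\mathrm{size}(S)]\ \le\ 1 .$$
So $\alpha$ satisfies (3), which means $(1-\delta)\beta\le\bar\alpha$. Now let $\delta\to0$. $\square$

*Proof of Theorem 1.* Apply Theorem 5, using $\bar\alpha\ge\alpha^*$ from Lemma 6 and $H\le|V|$ from (2). $\square$

### 3.2 Need for Overshooting

This section is not part of the proof. It explains why Step 3 tests the quotas before adding the item.

Take $V=\{1,2\}$, $\ell_1=\ell_2=0$, $u_1=\sigma$, and $u_2=1$, for a small $\sigma>0$. Then $F_1=\sigma$, $F_2=2$, and $\bar\alpha=2/(2+\sigma)$, so $q_1=\bar\alpha\sigma<\sigma$. A single item of value 1 and size $\sigma$ is an instance respecting this prediction. An algorithm that never exceeds its quotas earns nothing on it, although Theorem 1 promises a ratio close to 1.

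The discrete version of SENTINEL [5, Appendix C] has the same budget $\bar\alpha\sigma$ for value 1, and it rejects this item. Its rounding analysis assumes $\mathrm{OPT}\ge v_{\min}$, which fails here. QUOTA accepts the item. We use the corresponding bound $F(d)\ge v_{\min}$ only in Claim 4, where a blocked item guarantees it.

## 4 Conclusions

Placing the nested limits on profit reduces the main theorem of [5] to the single inequality (3). Every achievable ratio satisfies it, and QUOTA attains the largest ratio that does, up to the error term of Theorem 5. QUOTA is a different algorithm from SENTINEL and may leave capacity unused once its guarantee is secure, so we make no claim about their relative performance on typical inputs. We leave open whether profit quotas also simplify the two-stage extension studied in [5].
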